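# Horizon-Independent Minimax Regret on Riemannian Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized Maximum Likelihood (NML) attains the minimax regret under logarithmic loss, but it needs the sample size in advance. Watanabe, Roos, and Myllymäki conjectured that, for a large class of models, no strategy that ignores this horizon comes within $o(1)$ of the minimax regret. This was later proved for the multinomial model. In this study, we settle the question for i.i.d. models smoothly parametrized by a compact manifold, with or without boundary. Such a strategy exists if and only if the manifold has no boundary and the log-likelihoods solve a common Poisson equation for the Fisher metric. The strategy is then unique and equals the Jeffreys mixture. In particular, none exists for a model with a boundary, with strictly positive densities, or with a single parameter. We also show that exceptional models exist, and we classify those on spheres that depend only on distance and are positive at their center. The smallest exception has four letters. Its Jeffreys mixture has worst-case regret exactly $\log(2n+1)$ at every $n$, while its minimax regret is $\log(2n)+o(1)$.

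## I. Introduction

In online learning under logarithmic loss, a predictor competes with the best distribution in a model, chosen in hindsight. When the horizon $n$ is known, NML minimizes the worst-case regret [2]. For a regular $k$-dimensional model, the minimax value is $\frac k2\log\frac n{2\pi}$ plus the logarithm of the Fisher volume, up to $o(1)$ [3]. The constant term matters, since it distinguishes models of equal dimension in the Minimum Description Length (MDL) principle. However, NML depends on $n$, and so do the modified Bayes mixtures known to attain this value [4], [7].

Watanabe, Roos, and Myllymäki (2013) conjectured that this dependence is unavoidable for a large class of models [5]. Watanabe and Roos (2015) proved that it is unavoidable for the multinomial model [6]. There are three obstacles to a general answer.

1. A horizon-independent strategy may be any stochastic process. It need not be a Bayes mixture.
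2. The obstruction in the multinomial case lies on the boundary of the simplex. A parameter space such as a sphere has no boundary.
3. A positive result must cover every data sequence. The likelihood may be multimodal, degenerate, or zero very close to its maximum, so Laplace's method does not apply uniformly.

Our starting point is the framework of Fukuzawa, Suzuki, and Yamanishi (2025) [1]. They formulate NML through Riemannian volume. For distance-determined families on symmetric spaces, they show that symmetry reduces the parametric complexity (PC) to a volume times a constant. We apply the same two steps to the regret of each individual sequence. The coordinate-free formulation lets us replace Laplace's method by an average over geodesic spheres, which is controlled by the Laplace–Beltrami operator. Symmetry then reduces the resulting condition to an ordinary differential equation.

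We call the models satisfying this condition *harmonic*. Our main result, Theorem 3, states that the minimax regret is attainable up to $o(1)$ without the horizon exactly for harmonic models without boundary. Harmonicity is also necessary for Bayes mixtures whose priors may depend on the horizon (Theorem 2). We construct harmonic models without boundary on finite alphabets in every dimension $k\ge2$.

### A. Related research

The closest work is [5], [6]. Besides the multinomial theorem, these papers prove a weaker result for general models. It concerns a stronger definition of asymptotic minimaxity and assumes a condition on the horizon dependence of NML. The present study uses the ordinary definition and gives a necessary and sufficient condition that can be checked on the density of one observation. The excess regret of the Jeffreys mixture on the boundary of the simplex was analyzed by Xie and Barron (2000) [4].

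Takeuchi and Barron (2024) explain the regret of the Jeffreys mixture through the ratio of the determinants of the observed and expected Fisher information [7]. Our necessity proof builds on this observation. Their introduction states that, for non-exponential families, mixtures with priors on the family are not asymptotically minimax. We show that harmonic models are exceptions. Their theorems on mixtures over enlarged families are unaffected.

Hedayati and Bartlett (2012) [8] and Bartlett et al. (2013) [9] studied when conditional NML is *exactly* independent of the horizon. The latter paper answers that question for one-dimensional exponential families. The families found there have infinite unconditional minimax regret.

Some of our examples are known in other contexts. The four-letter model is the outcome distribution of a quantum measurement whose Fisher information was computed by Zhu and Hayashi (2018) [10]. Our family on the two-sphere is the power spherical distribution of De Cao and Aziz (2020) [11]. In the proofs, the expansion in square-root densities follows Le Cam's method [12, Ch. 7], and the use of Sobolev embedding for likelihood ratios goes back to Ibragimov and Has'minskii [13].

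### B. Organization

Section II fixes the setting. Section III states the problem and reduces it to the Jeffreys mixture. Section IV introduces harmonic models and gives the main theorems. Section V treats spaces of constant curvature, and Section VI gives examples on finite alphabets. Section VII concludes. The longer proofs are in the appendices.

## II. Preliminary

### A. Compact smooth models

Let $(\mathcal X,\nu)$ be a $\sigma$-finite measure space, and let $\{p_\theta:\theta\in\Theta\}$ be probability densities with respect to $\nu$. Write
$$s_\theta(x)=\sqrt{p_\theta(x)},\qquad \ell_x(\theta)=\log p_\theta(x),\qquad p_\theta(x^n)=\prod_{i=1}^np_\theta(x_i).$$
Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1 (Compact smooth model).** A model is *compact smooth* if the following conditions hold.

1. $\Theta$ is a compact connected smooth manifold of dimension $k\ge1$, possibly with boundary and corners.
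2. For each $x$, the function $\theta\mapsto s_\theta(x)$ is $C^\infty$. For every $j$, its norm $B_j(x)=\|s_\cdot(x)\|_{C^j(\Theta)}$ belongs to $L^2(\nu)$.
3. Distinct parameters give distinct distributions, and the Fisher metric $g=4\int ds_\theta\otimes ds_\theta\,d\nu$ is positive definite on $\Theta$.

Densities may vanish. The full multinomial model is compact smooth when parametrized by the square roots of its probabilities. So is a minimal regular exponential family restricted to a compact ball or box of natural parameters.

We write $d$, $\mathrm{vol}$, and $\Delta$ for the distance, volume, and Laplace–Beltrami operator of $g$.

Since $C^2(\Theta)$ is separable, we may discard a null set and assume that
$$\nu\{y:\|s_\cdot(y)-s_\cdot(x)\|_{C^2}<\epsilon\}>0\quad\text{for all }x\in\mathcal X,\ \epsilon>0. \tag{1}$$
Thus any closed condition on $s_\cdot(x)\in C^2(\Theta)$ that holds for almost every $x$ holds for every $x$.

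### B. Conventional NML

Let $M_n(x^n)=\max_\theta p_\theta(x^n)$. The PC and the NML density are
$$\mathcal C_n=\int M_n\,d\nu^n,\qquad p^{(n)}_{\rm NML}=M_n/\mathcal C_n .$$
The worst-case regret of a density $q_n$ on $\mathcal X^n$ is
$$\mathrm{Reg}_n(q_n)=\operatorname*{ess\,sup}_{x^n:\,M_n(x^n)>0}\log\frac{M_n(x^n)}{q_n(x^n)} .$$
Its minimum is $\log\mathcal C_n$, attained by NML [2]. For a Bayes mixture, (1) shows that the essential supremum is an ordinary supremum.

The Jeffreys mixture and Rissanen's approximation of the PC are
$$m_n(x^n)=\frac1{\mathrm{vol}(\Theta)}\int_\Theta p_\theta(x^n)\,d\mathrm{vol}(\theta),\qquad \widetilde{\mathcal C}_n=\mathrm{vol}(\Theta)\Big(\frac n{2\pi}\Big)^{k/2}.$$

## III. The horizon dependence of NML

A strategy is a sequence of densities $(q_n)$. It is *horizon-independent* if $q_n$ is the marginal of $q_{n+1}$ for every $n$. It is *asymptotically minimax* if $\mathrm{Reg}_n(q_n)-\log\mathcal C_n\to0$.

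**Example 1.** In the Bernoulli model, NML gives the prefix $00$ probability $2/5$ when $n=2$ and $31/78$ when $n=3$.

For $j\le n$, let $p^{(n)}_{\rm NML}(x^j)$ denote the marginal density of the first $j$ observations. We measure horizon dependence by
$$\Gamma(j,n)=\operatorname*{ess\,sup}_{x^j:\,M_j(x^j)>0}\log\frac{p^{(j)}_{\rm NML}(x^j)}{p^{(n)}_{\rm NML}(x^j)}\ \ge0 .$$
We take the conjecture of [5] in the following form. *If $\Gamma(j_n,n)\not\to0$ for some $j_n\to\infty$ with $j_n/n\to0$, then no horizon-independent strategy is asymptotically minimax.* For compact smooth models, we prove this statement and its converse, and we determine which models it applies to.

The first step is a form of Rissanen's formula [3], [1] that permits boundaries and zeros.

**Theorem 1 (Approximation of NML by the Jeffreys mixture).** For a compact smooth model, put $Y_n=M_n/(\widetilde{\mathcal C}_nm_n)$. Then
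$$E_{m_n}|Y_n-1|=O(n^{-1/64}).$$
Consequently, $\mathcal C_n/\widetilde{\mathcal C}_n\to1$ and $\|p^{(n)}_{\rm NML}-m_n\|_{L^1}\to0$. See Appendix A for the proof.

**Corollary 1 (Uniqueness).** Every asymptotically minimax strategy satisfies $\|q_n-m_n\|_{L^1}\to0$. If it is horizon-independent, then $q_n=m_n$ almost everywhere for every $n$.

*Proof.* We have $q_n\ge e^{-\epsilon_n}p^{(n)}_{\rm NML}$ with $\epsilon_n\to0$. Since both densities integrate to one, their $L^1$ distance is at most $2\epsilon_n$. Theorem 1 gives the first claim. Marginalization does not increase $L^1$ distance, so in the horizon-independent case $\|q_j-m_j\|_{L^1}\le\|q_n-m_n\|_{L^1}\to0$ for each fixed $j$. ∎

## IV. Harmonic models

**Definition 2 (Harmonic model).** A compact smooth model is *harmonic* if, for every interior point $\theta$, there is a tangent vector $b(\theta)$ such that
$$\Delta\ell_x(\theta)+\langle b(\theta),\nabla\ell_x(\theta)\rangle=-k\quad\text{for all }x\text{ with }p_\theta(x)>0. \tag{2}$$

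This condition depends neither on coordinates nor on the base measure. In the language of information geometry [14], it says that the *trace* of the exponential embedding curvature vanishes. For an exponential family, the whole embedding curvature vanishes.

Its role can be seen at an interior maximum likelihood estimator (MLE). There, (2) forces the observed information per observation to have trace $k$ relative to $g$. By the arithmetic–geometric mean inequality, its determinant is at most one. The observed information may therefore differ from the Fisher information, but only in a way that favors the Jeffreys mixture.

**Theorem 2 (Asymptotic minimaxity of Bayes mixtures).** For a compact smooth model, the following hold.

1. Suppose that $q_n=\int p_\theta\,\Pi_n(d\theta)$ is asymptotically minimax for some priors $\Pi_n$ on $\Theta$, which may depend on $n$. Then the model is harmonic.
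2. Suppose that the model is harmonic, and let $K$ be a compact subset of the interior of $\Theta$. Uniformly over all $x^n$ with $M_n(x^n)>0$ that have an MLE in $K$,
$$\log\frac{M_n(x^n)}{m_n(x^n)}\le\log\widetilde{\mathcal C}_n+O(n^{-1/2}).$$

See Appendices B and C for the proof.

### A. Achievability without the horizon

**Theorem 3 (Characterization of horizon-independent asymptotic minimaxity).** For a compact smooth model, the following are equivalent.

1. Some horizon-independent strategy is asymptotically minimax.
2. The Jeffreys mixture is asymptotically minimax.
3. $\Gamma(j_n,n)\to0$ whenever $j_n\to\infty$ and $j_n/n\to0$.
4. $\Theta$ has no boundary and the model is harmonic.

See Appendix D for the proof. The implication from 1) to 3) is the conjecture stated in Section III.

**Corollary 2 (Non-achievability).** A compact smooth model has no horizon-independent asymptotically minimax strategy in each of the following cases.

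1. $\Theta$ has a boundary. This includes every $k$-dimensional $\Theta\subset\mathbb R^k$.
2. Some $x$ has $p_\theta(x)>0$ for all $\theta$. This includes every model with common support.
3. $k=1$.
4. $|\mathcal X|\le3$.

*Proof.* The first case is immediate. For the others, suppose that $\Theta$ has no boundary and that (2) holds.

In the second case, $\ell_x$ is smooth and attains a minimum. There $\nabla\ell_x=0$ and $\Delta\ell_x\ge0$, which contradicts (2).

In the third case, $\Theta$ is a circle. Take $x$ such that $\{\theta:p_\theta(x)>0\}$ is nonempty. On each component of this set, $\ell_x''+b\ell_x'=-1$ in arc length, and $b$ is smooth on the whole circle (Appendix C). A solution of this linear equation cannot tend to $-\infty$ at an endpoint. Hence $p_\theta(x)$ never vanishes, and the second case applies.

In the fourth case, $\theta\mapsto s_\theta$ embeds $\Theta$ in an octant of the two-sphere, so $k\le2$. If $k=2$, the image is both open and closed in the sphere, which is impossible. ∎

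The next theorem shows that the requirement $o(1)$ cannot be replaced by a fixed positive tolerance.

**Theorem 4 (Every positive tolerance is achievable).** For every compact smooth model and $\epsilon>0$, some horizon-independent strategy satisfies
$$\limsup_{n\to\infty}\{\mathrm{Reg}_n(q_n)-\log\mathcal C_n\}\le\epsilon .$$
See Appendix D for the proof.

Thus the infimum of the limiting excess regret is always zero, and Theorem 3 determines when it is attained.

### B. Relationship with previous studies

The first case of Corollary 2 contains the multinomial theorem of [6]. The second and third cases apply to models without boundary, such as the von Mises–Fisher location family.

Exponential families are harmonic, so Theorem 2 recovers the interior optimality of their Jeffreys mixtures [7]. The converse fails. For the Cauchy location–scale family, $\ell_x=\log\{\sigma/((x-\mu)^2+\sigma^2)\}-\log\pi$ and $g=(d\mu^2+d\sigma^2)/(2\sigma^2)$. Hence
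$$\Delta\ell_x=2\sigma^2(\partial_\mu^2+\partial_\sigma^2)\ell_x=-2 .$$
This reflects the known fact that the Cauchy density is the Poisson kernel of the half-plane [15]. Let $K$ be a compact parameter ball, and consider sequences whose MLE lies in $K$, as in [7]. By Theorem 2, Jeffreys priors on balls shrinking slowly to $K$ have regret at most $\log\frac n{2\pi}+\log\mathrm{vol}(K)+o(1)$. No enlargement of the family is needed.

## V. Harmonic models on spaces of constant curvature

Corollary 2 leaves room only for models without boundary whose densities have zeros. We look for them among the distance-determined-type families of [1].

Let $\mathcal M$ be the sphere $\mathbb S^D$, Euclidean space $\mathbb R^D$, or hyperbolic space $\mathcal H^D$, with $D\ge2$. Let $\mathcal X=\mathcal M$ and let $\nu$ be its volume. Denote by $V(r)$ the volume of a ball of radius $r$, and put $A(r)=V'(r)$.

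**Theorem 5 (Harmonic distance-determined-type families).** Let $p_\theta(x)=\exp u(d_{\mathcal M}(x,\theta))$ with $u(0)$ finite. Suppose that this is a compact smooth model on a $D$-dimensional submanifold $\Theta\subseteq\mathcal M$. It is harmonic if and only if, for some $\beta>0$,
$$u(r)=u(0)-\beta\int_0^r\frac{V(t)}{A(t)}\,dt. \tag{3}$$
In this case $g=(\beta/D)g_{\mathcal M}$.

*Proof.* As in [1], we use invariance under isometries. They act transitively on unit tangent vectors, so $g=\gamma g_{\mathcal M}$ for a constant $\gamma>0$. The scores span the tangent space, so the vector $b(\theta)$ in (2) is unique if it exists. It is then fixed by every isometry that fixes $\theta$, and hence it is zero.

Thus (2) says that $\Delta_{\mathcal M}\ell_x=-\gamma D$ wherever the density is positive. Moreover, if $\Delta_{\mathcal M}\ell_x$ is any constant $-\beta$ there, the identity $E_\theta\Delta\ell_X=-D$ forces $\beta=\gamma D$. For radial functions, the equation is $(Au')'=-\beta A$. Its solution that is regular at zero is (3). This solution is finite for all $r<\operatorname{diam}\mathcal M$, so by continuity it determines the whole density. ∎

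On $\mathbb R^D$, Equation (3) gives the Gaussian distribution. On $\mathcal H^D$ the ratio $V/A$ is bounded, so the Riemannian Gaussian $u(r)=u(0)-r^2/(2\sigma^2)$ with fixed $\sigma$ is not harmonic. No sequence of priors on that family gives an asymptotically minimax mixture.

**Corollary 3 (Achievability on spheres).** Let $\Theta=\mathbb S^D$ and define $u$ by (3). Take any $\beta>0$ if $D\ge3$, and an even positive integer $\beta$ if $D=2$. Then the mixture with the uniform prior is asymptotically minimax, with regret
$$\frac D2\log\frac{\beta n}{2\pi D}+\log\mathrm{vol}_{\mathcal M}(\mathbb S^D)+o(1).$$

*Proof.* By Theorems 1, 3, and 5, it suffices to check Definition 1. For $D=2$, we have $s_\theta(x)\propto(1+\theta\cdot x)^{\beta/2}$, a polynomial. For $D\ge3$, $u$ is analytic in $r^2$ near zero. Near the antipode, $u(r)\le C-c(\pi-r)^{2-D}$, while each derivative of $u(d_{\mathcal M}(x,\cdot))$ grows at most like a power of $(\pi-r)^{-1}$. Hence $e^{u/2}$ is smooth there too. The norms $B_j$ are bounded by symmetry. Since $u'<0$ on $(0,\pi)$, the model is identifiable and $g$ is positive definite. ∎

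The zero at the antipode is what allows these families to escape Corollary 2.

## VI. Example: a harmonic model on four letters

Let $\mathcal X=\{v_1,\dots,v_4\}\subset\mathbb S^2$ be the vertices of a regular tetrahedron. Define
$$p_\theta(v)=\tfrac3{16}(1+\theta\cdot v)^2,\qquad\theta\in\mathbb S^2. \tag{4}$$
These probabilities sum to one because $\sum_vv=0$ and $\sum_vvv^\top=\frac43I$.

**Corollary 4 (Regret of the four-letter model).** For the model (4),
$$\mathrm{Reg}_n(m_n)=\log(2n+1)\quad\text{for every }n,\qquad\log\mathcal C_n=\log(2n)+o(1).$$

*Proof.* The map $\theta\mapsto s_\theta$ is affine and injective. For a tangent vector $h$, we have $g(h,h)=\frac34\sum_v(h\cdot v)^2=|h|^2$. Thus the model is compact smooth, $\mathrm{vol}(\Theta)=4\pi$, and $\widetilde{\mathcal C}_n=2n$. Theorem 1 gives the second formula.

For functions of $z=\theta\cdot v$, the Laplacian is $\partial_z(1-z^2)\partial_z$. Hence $\Delta\ell_v=-2$ for $z>-1$.

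Fix $x^n$ and an MLE $\hat\theta$. Put $f(\theta)=n^{-1}\log\{M_n(x^n)/p_\theta(x^n)\}$. Each smooth truncation of $f$ used in Lemma 3 vanishes at $\hat\theta$ and has Laplacian at most $2$. Its mean $\bar f(r)$ over the circle of radius $r$ about $\hat\theta$ therefore satisfies $(\sin r\,\bar f')'\le2\sin r$. Integrating twice gives $\bar f(r)\le-4\log\cos(r/2)$, and Fatou's lemma transfers this bound to $f$. By Jensen's inequality on each circle,
$$\frac{m_n(x^n)}{M_n(x^n)}\ge\frac12\int_0^\pi\cos^{4n}(r/2)\sin r\,dr=\frac1{2n+1}.$$
Equality holds for constant sequences. ∎

The last inequality is also an instance of the standard reproducing-kernel bound for spin coherent states. By Corollary 2, both the alphabet size and the dimension of this example are minimal among compact smooth models.

**Corollary 5 (Examples in every dimension).** For every $k\ge2$, some $k$-dimensional compact smooth model on a finite alphabet has a horizon-independent asymptotically minimax strategy.

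*Proof.* For $k=3$, take $\Theta=SO(3)$ and $p_O(i,v)=\frac13p_{Oe_i}(v)$, where $i\in\{1,2,3\}$ and the right side uses (4). An infinitesimal rotation $\omega$ has squared Fisher length $\frac13\sum_i|\omega\times Oe_i|^2=\frac23|\omega|^2$. The Laplacian of the metric $|\omega|^2$ is the sum of the squares of the three rotation generators. On functions of $Oe_i$ it acts as the Laplacian of $\mathbb S^2$. Hence $\Delta\ell_{(i,v)}=\frac32(-2)=-3$, and the model is harmonic.

Products of harmonic models without boundary are again harmonic and without boundary. Every $k\ge2$ is a sum of twos and threes, so Theorem 3 applies. ∎

## VII. Conclusion

We have determined which compact smooth models allow the minimax regret to be attained up to $o(1)$ without knowledge of the horizon. The parameter manifold must have no boundary, and the log-likelihoods must solve a common Poisson equation. This confirms the conjectured non-achievability for all such models with a boundary or with common support. It also produces exceptions on spheres and on finite alphabets. Noncompact parameter spaces, singular models, and models with memory are outside the scope of these theorems.

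## Appendix A. Approximation of NML by the Jeffreys mixture

We use two Sobolev inequalities on $\Theta$. They follow from [16, Theorems 4.12 and 5.8], applied in finitely many charts:
$$\|F\|_{C^1}\le C\|F\|_{H^j}\quad(j>1+k/2),\qquad\|F\|_\infty^2\le C\|F\|_{L^2}\|F\|_{H^k}. \tag{5}$$
In the next two lemmas, $X_1,X_2,\dots$ are i.i.d. with density $p_\theta$, and $Z_n(\theta')=p_{\theta'}(X^n)/p_\theta(X^n)$.

**Lemma 1.** There are constants $c_0,C>0$, independent of $\theta$ and $n$, and random variables $\xi_n\ge0$ with $E_\theta\xi_n^2\le C$, such that for all $\theta'$,
$$\log Z_n(\theta')\le\xi_nt-c_0t^2,\qquad t=\sqrt n\,d(\theta,\theta').$$

*Proof.* Since $\log y\le y-1$, we have $\log Z_n\le nG_n$, where
$$G_n(\theta')=\frac2n\sum_{i=1}^n\Big(\frac{s_{\theta'}(X_i)}{s_\theta(X_i)}-1\Big).$$
Its mean is $G(\theta')=-\|s_{\theta'}-s_\theta\|^2_{L^2(\nu)}$. The map $\theta\mapsto s_\theta$ is an injective immersion of a compact manifold, so $G(\theta')\le-c_0d(\theta,\theta')^2$.

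Also, $E_\theta(B_j/s_\theta)^2\le\int B_j^2d\nu$. The variance formula in the Hilbert space $H^j$ and (5) give $E_\theta\|G_n-G\|_{C^1}^2\le C/n$. Since $G_n-G$ vanishes at $\theta$, we may take $\xi_n$ to be $\sqrt n$ times its Lipschitz constant. ∎

Choose a chart centered at $\theta$ in which $g(\theta)=I$. We obtain these charts from one finite atlas by affine changes, so their distortion is uniformly bounded. Put
$$a_i=\frac{2\nabla s_\theta(X_i)}{s_\theta(X_i)},\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^na_i,\qquad\delta=\frac1{32}.$$

**Lemma 2.**

1. Fix $\alpha\ge1$. Uniformly over $\theta$ with $d(\theta,\partial\Theta)\ge n^{-\delta}$, and over all $\theta$ if $\partial\Theta$ is empty, $S_n$ converges in law to $\mathcal N(0,I)$. With probability $1-O(n^{-\delta})$,
$$\sup Z_n=e^{|S_n|^2/2}\big(1+O(n^{-\delta})\big),\qquad\int Z_n^\alpha\,d\mathrm{vol}=\Big(\frac{2\pi}{\alpha n}\Big)^{k/2}e^{\alpha|S_n|^2/2}\big(1+O(n^{-\delta})\big).$$
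2. If $\partial\Theta$ is nonempty, then $\liminf_n\operatorname{ess\,sup}Y_n\ge\sqrt2$.

*Proof.* *Local expansion.* Differentiating $\int s_\theta^2d\nu=1$ gives
$$Ea_1=0,\qquad E\frac{\nabla^2s_\theta}{s_\theta}=-\frac I4,\qquad\Sigma:=Ea_1a_1^\top=4\int_{s_\theta>0}\nabla s_\theta\nabla s_\theta^\top d\nu\preceq I. \tag{6}$$
Let $\beta_i=B_3(X_i)/s_\theta(X_i)$, which has uniformly bounded second moment. Define
$$e_n=\Big|\frac1n\sum_i\frac{\nabla^2s_\theta}{s_\theta}(X_i)+\frac I4\Big|+\Big|\frac1n\sum_ia_ia_i^\top-\Sigma\Big|+\frac{\max_i|a_i|}{\sqrt n}+\frac1n\Big(\sum_i\beta_i^2\Big)^{1/2}.$$
Let $R\ge1$, and consider points $\theta+h/\sqrt n$ of the chart with $|h|\le R$. Write
$$W_i=\frac{s_{\theta+h/\sqrt n}(X_i)}{s_\theta(X_i)}-1=\frac{h\cdot a_i}{2\sqrt n}+\rho_i .$$
Taylor's theorem gives $|\rho_i|\le CR^2\beta_i/n$. Expanding to one more order and using $n^{-3/2}\sum_i\beta_i\le e_n$ gives $\sum_i\rho_i=-|h|^2/8+O(R^3e_n)$. If $R^2e_n$ is sufficiently small, it follows that
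$$\max_i|W_i|\le CR^2e_n\le\tfrac12,\qquad\sum_iW_i^2=\tfrac14h^\top\Sigma h+O(R^4e_n),\qquad\sum_iW_i^2\le CR^2 .$$
Expanding $2\sum_i\log(1+W_i)$, we obtain, uniformly in $|h|\le R$,
$$\log Z_n(\theta+h/\sqrt n)=h\cdot S_n-\tfrac12h^\top Jh+O(R^4e_n),\qquad J=\tfrac12(I+\Sigma). \tag{7}$$

*Tails.* Suppose that $R/\sqrt n$ is small and $\xi_n\le c_0R/4$. Outside the region $|h|\le R$, we have $t\ge R/2$ and hence $Z_n\le e^{-c_0t^2/2}$ by Lemma 1. Balls of radius $r$ have volume at most $Cr^k$. Therefore the outside region contributes at most
$$Ce^{-c_0R^2/16} \tag{8}$$
to each of $\sup Z_n$ and $n^{k/2}\int Z_n^\alpha\,d\mathrm{vol}$.

*Interior points.* Let $d(\theta,\partial\Theta)\ge r$ with $0<r\le1$. We use Glaeser's argument [17]. Nonnegativity of $s$ along the direction $-\nabla s_\theta$ gives $|\nabla s_\theta|\le s_\theta/\tau+C\tau B_2$ for $0<\tau\le cr$. Taking $\tau=cr\sqrt{s_\theta/B_2}$, or $\tau\to0$ when $s_\theta=0$, yields
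$$|\nabla s_\theta|^2\le Cr^{-2}s_\theta B_2 .$$
Consequently, $\Sigma=J=I$ and $E|a_1|^4\le Cr^{-4}$. Variance bounds and the inequality $\max_i|a_i|^4\le\sum_i|a_i|^4$ give $Ee_n\le Cr^{-2}n^{-1/4}$.

Take $r=n^{-\delta}$ and $R=n^\delta$. Then $E[R^4e_n]\le Cn^{-2\delta}$. By Markov's inequality, with probability $1-O(n^{-\delta})$ we have
$$R^4e_n\le n^{-\delta},\qquad|S_n|\le R/2,\qquad\xi_n\le c_0R/4 .$$
On this event, (7), (8), and Gaussian integration give both formulas. Lyapunov's theorem gives the uniform convergence of $S_n$, since $r^{-4}/n\to0$.

*Boundary points.* Fix $\theta\in\partial\Theta$ that is not a corner. We may take the chart to be a neighborhood of zero in $T=\{h:h_1\ge0\}$. The law of large numbers and $E|a_1|^2<\infty$ give $e_n\to0$ in probability. Also, $S_n$ converges in law to $S\sim\mathcal N(0,\Sigma)$. Letting $n\to\infty$ and then $R\to\infty$ in (7) and (8), we find that $Y_n$ converges in law to
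$$y(S)=(2\pi)^{k/2}\,\frac{\sup_{h\in T}e^{h\cdot S-h^\top Jh/2}}{\int_Te^{h\cdot S-h^\top Jh/2}\,dh}.$$
If $s_\theta(x)=0$, its derivatives along the boundary vanish. By (6), $I-\Sigma$ has rank at most one and norm at most one. Hence $\det J\ge\frac12$, and $y(0)=2\sqrt{\det J}\ge\sqrt2$. The function $y$ is continuous, and zero is in the support of $S$. This proves the second claim. ∎

*Proof of Theorem 1.* Put $F(\theta)=\prod_is_\theta(x_i)$ and $K(\theta,\theta')=\int s_\theta s_{\theta'}d\nu$. For a multi-index $\gamma$,
$$\int|\partial^\gamma F|^2d\nu^n=\partial_\theta^\gamma\partial_{\theta'}^\gamma K(\theta,\theta')^n\big|_{\theta'=\theta}.$$
On the diagonal, $K=1$ and its first derivatives vanish. Thus, in each nonzero term of the product rule, every differentiated factor receives at least two derivatives. There are at most $|\gamma|$ such factors, so the right side is $O(n^{|\gamma|})$. Hence $\int\|F\|_{H^k}^2d\nu^n\le Cn^k$.

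By (5), $M_n^2=\|F\|_\infty^4\le Cm_n\|F\|_{H^k}^2$. Therefore
$$E_{m_n}Y_n^2=\widetilde{\mathcal C}_n^{-2}\int\frac{M_n^2}{m_n}\,d\nu^n\le C .$$
The points within $n^{-\delta}$ of the boundary have volume $O(n^{-\delta})$. By Lemma 2 with $\alpha=1$, we have $|Y_n-1|\le Cn^{-\delta}$ outside a set of $m_n$-probability $O(n^{-\delta})$. The Cauchy–Schwarz inequality gives $E_{m_n}|Y_n-1|=O(n^{-\delta/2})$.

Finally, $M_n>0$ implies $m_n>0$ by continuity. Thus $M_n=\widetilde{\mathcal C}_nY_nm_n$, and the remaining claims follow. ∎

## Appendix B. Necessity of harmonicity

We prove the first part of Theorem 2. We use Richter's theorem [18]: given a probability measure and finitely many integrable functions, some finitely supported probability measure gives these functions the same integrals.

*Step 1: the priors converge to the Jeffreys prior.* Choose a measurable estimator $\tilde\theta$ with $p_{\tilde\theta}(x^n)\ge M_n(x^n)/2$. Lemma 1 gives $\sup_\theta E_\theta d(\tilde\theta,\theta)\to0$. By Corollary 1, the laws of $\tilde\theta$ under $q_n$ and $m_n$ differ by $o(1)$ in total variation. Testing against Lipschitz functions shows that $\Pi_n$ converges weakly to $\mathrm{vol}/\mathrm{vol}(\Theta)$.

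*Step 2: a data distribution with excess information.* Suppose that (2) fails, for every $b$, at an interior point $\theta_0$. Use normal coordinates there, and write $E$ for expectation under $p_{\theta_0}$. Put
$$a(x)=\nabla\ell_x(\theta_0),\qquad H(x)=-\nabla^2\ell_x(\theta_0)=\tfrac12aa^\top-2\nabla^2s_{\theta_0}/s_{\theta_0}.$$
By (6), $Ea=0$ and $Eaa^\top=EH=I$. The constant function $1$, the components of $a$, and $\operatorname{tr}H-k$ are linearly independent in $L^1(p_{\theta_0})$. Indeed, a linear relation would give (2) almost everywhere, and hence everywhere by (1). So there is a bounded function $v$ with
$$Ev=0,\qquad E[va]=0,\qquad E[v\operatorname{tr}H]=1 .$$

Put $w=1+\epsilon v$ and $J_w=E[wH]$. For small $\epsilon>0$, we have $w\ge\frac12$, $J_w\succ0$, and $\det J_w=1+\epsilon+O(\epsilon^2)>1$. Consider
$$G_w(\theta)=2E\Big[w\Big(\frac{s_\theta}{s_{\theta_0}}-1\Big)\Big]=-\|s_\theta-s_{\theta_0}\|_{L^2(\nu)}^2+2\epsilon E\Big[v\Big(\frac{s_\theta}{s_{\theta_0}}-1\Big)\Big].$$
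The last expectation is smooth and has zero value and gradient at $\theta_0$. We may therefore fix $\epsilon$ so small that $G_w(\theta)\le-\frac{c_0}2d(\theta,\theta_0)^2$ on $\Theta$.

*Step 3: finite support.* Take a finite $\eta$-net of $\Theta$ containing $\theta_0$. Apply Richter's theorem to the density $wp_{\theta_0}$ on $\{p_{\theta_0}>0\}$. The functions to be matched are $aa^\top$, $H$, $B_3/s_{\theta_0}$, and the derivatives of $s_\theta/s_{\theta_0}$ of order at most two at the net points. We obtain points $x_j$ and weights $\lambda_j>0$.

Let $G_\lambda(\theta)=2\sum_j\lambda_j(s_\theta(x_j)/s_{\theta_0}(x_j)-1)$. The functions $G_\lambda$ and $G_w$ agree to second order on the net, and their $C^3$ norms are bounded independently of $\eta$. Hence $\|G_\lambda-G_w\|_{C^2}\le C\eta$, and so $|G_\lambda-G_w|\le C\eta\,d(\cdot,\theta_0)^2$.

Fix $\eta$ small. Then $L_\lambda=\sum_j\lambda_j\ell_{x_j}$ satisfies
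$$L_\lambda(\theta)-L_\lambda(\theta_0)\le G_\lambda(\theta)\le-\tfrac{c_0}4d(\theta,\theta_0)^2,\qquad-\nabla^2L_\lambda(\theta_0)=J_w. \tag{9}$$
Moreover, $\sum_j\lambda_ja(x_j)=0$ and $\sum_j\lambda_ja(x_j)a(x_j)^\top\succ0$.

*Step 4: a bad sequence for each nearby parameter.* The equation
$$\sum_j\lambda_j\big(1+t\cdot a(x_j)\big)\nabla\ell_{x_j}(\theta)=0$$
is linear in $t\in\mathbb R^k$, with an invertible matrix for $\theta$ near $\theta_0$. It has a continuous solution with $t(\theta_0)=0$. The numbers $\lambda_j(\theta)=\lambda_j(1+t(\theta)\cdot a(x_j))$ form a probability vector, and $\theta$ is a critical point of $L_{\lambda(\theta)}$.

Choose $J_0$ with $0\prec J_0\prec J_w$ and $\det J_0>1$. There are a coordinate ball $W$ about $\theta_0$ and $c>0$ such that, for all $(\lambda',\theta)$ sufficiently near $(\lambda,\theta_0)$,
$$-\nabla^2L_{\lambda'}\succeq J_0\ \text{ on }W,\qquad L_{\lambda'}\le L_{\lambda'}(\theta)-c\ \text{ outside }W .$$
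The first statement follows from continuity. For the second, let $Q$ be a common upper bound on the functions $\ell_{x_j}$. If $\lambda_j'\ge(1-\tau)\lambda_j$ for all $j$, then $L_{\lambda'}-Q\le(1-\tau)(L_\lambda-Q)$. Now apply (9) with small $\tau$.

Let $U\subset W$ be a sufficiently small closed coordinate ball about $\theta_0$. For $\theta\in U$, form a sequence $x^n$ containing each $x_j$ exactly $n\lambda_j(\theta)+O(1)$ times. Asymptotic minimaxity, Theorem 1, and the two preceding bounds give, uniformly in $\theta\in U$,
$$\frac{1-o(1)}{\widetilde{\mathcal C}_n}\le\frac{q_n(x^n)}{p_\theta(x^n)}\le\int_We^{-\frac n2(\theta'-\theta)^\top J_0(\theta'-\theta)+C|\theta'-\theta|}\,\Pi_n(d\theta')+e^{-cn}.$$

*Step 5: averaging.* Integrate over $\theta\in U$ with respect to Lebesgue measure, and multiply by $(n/2\pi)^{k/2}$. Points $\theta'$ outside any fixed neighborhood of $U$ contribute $o(1)$. Using Step 1 and then shrinking that neighborhood, we obtain
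$$\frac{\mathrm{Leb}(U)}{\mathrm{vol}(\Theta)}\le\frac1{\sqrt{\det J_0}}\,\frac{\mathrm{vol}(U)}{\mathrm{vol}(\Theta)} .$$
As $U$ shrinks to $\theta_0$, the ratio $\mathrm{vol}(U)/\mathrm{Leb}(U)$ tends to one. This contradicts $\det J_0>1$. ∎

## Appendix C. Sufficiency of harmonicity

We prove the second part of Theorem 2.

First, the vector field $b$ in (2) is smooth. At an interior point, the score has covariance $g$. Hence there are $k$ observations with positive densities and linearly independent scores. Near that point, $b$ solves the corresponding $k$ linear equations, whose coefficients are smooth.

Let $\mathbb B_r$ be the geodesic ball of radius $r$ about $\theta$, and let $\omega$ be the area of the unit sphere in $\mathbb R^k$.

**Lemma 3.** There are $\rho,C>0$, depending only on the model and $K$, with the following property. Let $\theta\in K$, and let $f:\Theta\to[0,\infty]$ be continuous with $f(\theta)=0$. Suppose that $f$ is smooth and satisfies $\Delta f+\langle b,\nabla f\rangle\le k$ at the interior points where it is finite. Then
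$$\mu(r):=\frac1{\omega r^{k-1}}\int_{\partial\mathbb B_r}f\le\frac{r^2}2+Cr^3\qquad(0<r\le\rho).$$

*Proof.* Choose $\rho$ so that all these balls are normal neighborhoods contained in one compact subset of the interior.

Suppose first that $f$ is finite. In polar coordinates, the area element is $r^{k-1}$ times a factor $1+O(r^2)$ whose radial derivative is $O(r)$. Since $f\ge0$,
$$\omega r^{k-1}\mu'(r)\le\int_{\partial\mathbb B_r}\partial_rf+Cr\int_{\partial\mathbb B_r}f .$$
The divergence theorem gives
$$\int_{\partial\mathbb B_r}\partial_rf=\int_{\mathbb B_r}\Delta f\le k\,\mathrm{vol}(\mathbb B_r)-\int_{\partial\mathbb B_r}f\langle b,\partial_r\rangle+\int_{\mathbb B_r}f\operatorname{div}b .$$
Here $k\,\mathrm{vol}(\mathbb B_r)=\omega r^k(1+O(r^2))$. Using $f\ge0$ again, we obtain
$$\mu'(r)\le r+Cr^3+C\mu(r)+C\int_0^r\mu(t)\,dt,\qquad\mu(0)=0 .$$
Thus $\mu^*(r)=\max_{t\le r}\mu(t)$ satisfies $\mu^*(r)\le r^2/2+Cr^4+Cr\mu^*(r)$. This proves the claim after decreasing $\rho$. None of the constants depends on $f$.

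In general, let $\chi_N$ be smooth, concave, and nondecreasing, equal to the identity on $[0,N]$, and constant on $[N+1,\infty]$. The truncation $\chi_N(f)$ is smooth in the interior. Since $0\le\chi_N'\le1$ and $\chi_N''\le0$, it satisfies the same differential inequality. Apply the finite case and let $N\to\infty$, using Fatou's lemma. ∎

Now let $\hat\theta\in K$ be an MLE for $x^n$. By (2), the function $f(\theta)=n^{-1}\log\{M_n(x^n)/p_\theta(x^n)\}$ satisfies the hypotheses of Lemma 3 at $\hat\theta$. Jensen's inequality on each geodesic sphere gives
$$\mathrm{vol}(\Theta)\frac{m_n(x^n)}{M_n(x^n)}=\int e^{-nf}d\mathrm{vol}\ge\int_0^\rho\omega r^{k-1}(1-Cr^2)\,e^{-nr^2/2-Cnr^3}\,dr .$$
Using $e^{-Cnr^3}\ge1-Cnr^3$, the right side is at least $(2\pi/n)^{k/2}(1-Cn^{-1/2})$. Taking logarithms completes the proof. ∎

## Appendix D. Horizon-independent strategies

### A. Proof of Theorem 3

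*Equivalence of 1) and 2).* The Jeffreys mixture is horizon-independent, so this follows from Corollary 1.

*Equivalence of 2) and 4).* By Theorem 1, statement 2) is equivalent to $\operatorname{ess\,sup}Y_n\to1$. If it holds, Lemma 2 excludes a boundary, and the first part of Theorem 2 gives harmonicity. Conversely, under 4), apply the second part of Theorem 2 with $K=\Theta$.

*From 2) to 3).* We now know that $\Theta$ has no boundary. Write $j=j_n$ and $N=n-j$. Fix $\alpha\ge1$. For $y\in\mathcal X^N$ with $M_N(y)>0$, define a probability density on $\Theta$ by
$$\kappa(\theta\mid y)=\frac{p_\theta(y)^\alpha}{\int p_{\theta'}(y)^\alpha\,d\mathrm{vol}(\theta')} .$$
A maximum is at least an average, so
$$\int M_n(x^j,y)\,d\nu^N(y)\ge\int p_\theta(x^j)\,E_\theta\big[\kappa(\theta\mid X^N)\big]\,d\mathrm{vol}(\theta).$$
For $S\sim\mathcal N(0,I)$, we have $Ee^{-\alpha|S|^2/2}=(1+\alpha)^{-k/2}$. Lemma 2 therefore gives, uniformly in $\theta$,
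$$E_\theta\big[\kappa(\theta\mid X^N)\big]\ge\Big(\frac N{2\pi}\Big)^{k/2}\Big\{\Big(\frac\alpha{1+\alpha}\Big)^{k/2}-o(1)\Big\}.$$
Here $\alpha$ is arbitrary, $N/n\to1$, and $\mathcal C_n/\widetilde{\mathcal C}_n\to1$. Hence $p^{(n)}_{\rm NML}(x^j)\ge(1-o(1))m_j(x^j)$ uniformly in $x^j$. Statement 2) gives $m_j\ge(1-o(1))p^{(j)}_{\rm NML}$. Together these yield $\Gamma(j_n,n)\to0$.

*From 3) to 2).* Suppose that 2) fails. Then there are $\epsilon>0$ and, for infinitely many $j$, sets $F_j\subseteq\mathcal X^j$ such that
$$\int_{F_j}p^{(j)}_{\rm NML}\,d\nu^j>e^\epsilon\int_{F_j}m_j\,d\nu^j>0 .$$
For fixed $j$, Theorem 1 shows that the marginal of $p^{(n)}_{\rm NML}$ converges to $m_j$ in $L^1$. Hence $\Gamma(j,n)>\epsilon$ for all sufficiently large $n$. Letting $j_n$ increase slowly enough through these values of $j$ contradicts 3). ∎

### B. Proof of Theorem 4

Put $n_j=j^{65}$. By Theorem 1, $\sum_jE|Y_{n_j}-1|<\infty$, where $E$ refers to the Jeffreys mixture on $\mathcal X^\infty$. Choose $j_0$ so that
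$$\Lambda=1+\sum_{j\ge j_0}(Y_{n_j}-1)^+$$
satisfies $E\Lambda\le e^\epsilon$. Let $(q_n)$ be the marginals of the process with density $\Lambda/E\Lambda$ relative to the Jeffreys mixture. This strategy is horizon-independent.

Suppose that $n_{j-1}<n\le n_j$ and $j\ge j_0$. Since $\Lambda\ge Y_{n_j}$, for almost every $x^n$ we have
$$q_n(x^n)\ge\frac{e^{-\epsilon}}{\widetilde{\mathcal C}_{n_j}}\int M_{n_j}(x^n,y)\,d\nu^{n_j-n}(y)\ge\frac{e^{-\epsilon}M_n(x^n)}{\widetilde{\mathcal C}_{n_j}} .$$
The last inequality follows by fixing $\theta$ at an MLE for $x^n$. Since $n_j/n_{j-1}\to1$, we have $\widetilde{\mathcal C}_{n_j}/\mathcal C_n\to1$, and the claim follows. ∎
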